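\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cs}{C_{\rm sum}}
\newcommand{\SINR}{{\rm SINR}}

\begin{document}

\title{Spreading Code Design for Widely-Linear CDMA in Multipath Rayleigh Fading: The Sum-Capacity of Symmetric Overloaded Networks to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spreading code optimization is studied for a synchronous CDMA uplink with real-valued symbols, a cyclic prefix, and any fixed number of paths and receive antennas. The fading is known only to the receiver. For $K\ge N$ statistically identical users, processing gain $N$, and Rayleigh fading with an arbitrary power delay profile and i.i.d.\ antennas, the largest ergodic sum-capacity over all code sets is shown to lie between $NC^*-\kappa$ and $NC^*$. Here $C^*$ is given by explicit fixed-point equations, and at a fixed load the constant $\kappa$ does not depend on $N$. The same holds for finitely many classes of users, provided that no class is oversized or that the fading is flat. For identical users, the loss of a Welch-bound-equality set is shown to be, up to constant factors, the sum of its squared autocorrelation sidelobes and of the fourth powers of its cross-correlations. The converse follows from a determinant inequality that holds at every system size. It depends on the signal being improper: its counterpart for proper symbols is false already with two antennas.
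\end{abstract}

\section{Introduction, motivation and summary of results}

The best spreading codes for a code-division multiple-access (CDMA) uplink are well understood when the channel is flat and fixed. For equal powers, the sum-capacity is maximized by the Welch-bound-equality (WBE) sets \cite{rupf}. Reference \cite{va} treats unequal powers, in which case the strongest, or \emph{oversized}, users receive orthogonal codes. Distributed algorithms that construct these sets are analyzed in \cite{uy,aa}, while \cite{rh,pr} adapt the codes to known multipath channels.

Buzzi, Poor and Zappone \cite{bpz} carried this theory over to real-valued symbols. The received signal is then improper, and a widely-linear (WL) receiver has $2N$ real dimensions at its disposal, $N$ being the processing gain. They show that selfish code updates give interference-free channels to as many as $2N$ users. The resulting codes, however, are functions of the instantaneous carrier phases, and must be recomputed whenever the channel changes. It is natural to ask which codes should be used, and what they can achieve, when the transmitters know only the statistics of the channel.

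Work on this setting has mostly evaluated given ensembles of codes. Large system analysis (LSA) of i.i.d.\ codes \cite{th} covers flat fading \cite{sv}, multipath \cite{et}, antenna arrays \cite{ht} and WL receivers \cite{tv}; the LSA in \cite{bpz} is also of this kind. Random isometric codes are treated in \cite{chd}. Closest to our question are the results on random user activity, which is scalar on-off fading. Haikin, Zamir and Gavish \cite{hzg} prove lower bounds, valid for all codes, on the spectral moments of order two, three and four, and the fourth powers of the cross-correlations appear in the last of these. Kunisky \cite{kun} finds the limiting spectrum for incoherent tight frames. We are not aware of a tight converse over all codes for multipath or multi-antenna fading. The usual bound, which moves the expectation inside the determinant, is not tight even for a single user.

This paper gives such a converse for improper signals, along with codes that meet it up to a constant. The fading is Rayleigh or, more generally, unitarily invariant once the path powers are factored out. The contributions are as follows.
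\begin{itemize}
\item A formula of large-system type is shown to be an upper bound on the ergodic sum-capacity for every code set and every finite system size (Theorem~\ref{th:bound}).
\item Suppose that there are $K\ge N$ users in finitely many classes, and that either no class is oversized or the fading is flat. Then the optimum over all codes is $NC^*-O(1)$ with an explicit $C^*$ (Theorem~\ref{th:main}). The error is a bounded number of nats for the whole cell. Statistically identical users are never oversized.
\item For identical users in Rayleigh fading, the loss of every WBE set is determined up to constant factors. The WL output signal-to-interference-plus-noise ratios (SINRs) at the optimum are also found, and the $O(1)$ term is shown to be necessary at every load above one (Theorem~\ref{th:wbe}).
\end{itemize}

The proofs replace the users by deterministic terms one at a time. This device goes back to Lindeberg (see \cite{km} for its use in CDMA), and the idea of an interpolation whose remainder has a sign is Guerra's \cite{guerra}. The deterministic terms are those of the coherent potential approximation \cite{soven}. The main new step is Lemma~\ref{le:key}, which shows that for real symbols the remainder does have a sign, even though each user's fading enters as a matrix. For proper symbols it does not.

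The paper is structured as follows. Section II describes the model. Section III proves the upper bound and estimates its gap. Section IV optimizes the codes. Section V contains two examples, including the counterexample for proper symbols, and Section VI concludes.

\section{System model and WL detection structure}

There are $K$ synchronous users, $M$ receive antennas and $L\le N$ chip-spaced paths. User $k$ has a unit-norm code $s_k\in\C^N$, and $S=[s_1,\dots,s_K]$. Let $Z$ be the cyclic shift on $\C^N$. After removal of a cyclic prefix, whose overhead we do not count, the received vector is
\begin{equation}\label{eq:model}
r=\sum_{k=1}^K b_kB_kh_k+z,\qquad
B_k=I_M\otimes\big[\sqrt{\lambda_{k,0}}\,s_k,\ \sqrt{\lambda_{k,1}}\,Zs_k,\ \dots,\ \sqrt{\lambda_{k,L-1}}\,Z^{L-1}s_k\big].
\end{equation}
The symbols $b_k$ are real with unit power. The real and imaginary parts of the noise $z$ have i.i.d.\ standard Gaussian entries. The numbers $\lambda_{k,\ell}>0$ form the power delay profile of user $k$.

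The fading vectors $h_k\in\C^n$, with $n=ML$, are independent. \emph{Throughout, the law of $h_k$ is unitarily invariant, is not concentrated at zero, and satisfies $\E\|h_k\|^8<\infty$.} The case $h_k\sim\mathcal{CN}(0,I_n)$ is called Rayleigh fading. Other laws of $\|h_k\|$ account for shadowing or random activity. The case $n=1$, $|h_k|=1$ is the channel of \cite{bpz} with uniform phases. The receiver knows the $h_k$, and the codes do not depend on them.

It is convenient to describe WL processing by identifying $\C^n$ with $\R^{2n}$. A complex matrix then acts as a real matrix of twice the size, and its conjugate transpose becomes the transpose. For $\gamma\in\R^n$, the matrix $\diag(\gamma)$ has each $\gamma_i$ twice on its real diagonal. The matrix $hh^T$ has real rank one, and contains both the covariance and the pseudo-covariance of a real symbol sent along $h$. Determinants and traces refer to the real form unless they carry the subscript $\C$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and use natural logarithms.

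The ergodic sum-capacity per symbol interval is
\begin{equation}\label{eq:csum}
\Cs(S)=\frac12\,\E\log\det\Big(I+\sum_{k}B_kh_kh_k^TB_k^T\Big).
\end{equation}
The WL minimum mean square error receiver of user $k$ has output
\begin{equation}\label{eq:sinr}
\SINR_k=h_k^T\Gamma_kh_k,\qquad
\Gamma_k=B_k^T\Big(I+\sum_{j\ne k}B_jh_jh_j^TB_j^T\Big)^{-1}B_k .
\end{equation}

Maximizing (\ref{eq:csum}) also has a non-cooperative meaning. Suppose that user $k$ chooses $s_k$ to maximize its ergodic rate $\frac12\E\log(1+\SINR_k)$. By the matrix determinant lemma, this rate differs from $\Cs(S)$ by a term that does not involve $s_k$. Hence $\Cs$ is an exact potential \cite{ms}, and each of its maximizers is a Nash equilibrium.

\section{An upper bound on the sum-capacity of every code set}

\subsection{A moment inequality}

\begin{lemma}\label{le:moment}
Let $g\sim\mathcal{CN}(0,I_n)$ and $v=g/(a_0+\sum_{i=1}^n a_i|g_i|^2)^{1/2}$. Here $a_0,\dots,a_n\ge0$, and $a_1,\dots,a_n>0$ if $a_0=0$. Put $V=\E vv^T$. Then, for every real symmetric $2n\times2n$ matrix $X$,
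\begin{equation}\label{eq:moment}
\E(v^TXv)^2\ge\tr(VXVX).
\end{equation}
The inequality is strict if $a_0>0$ and $X\ne0$.
\end{lemma}

\begin{IEEEproof}
For $s\ge0$ set $u_i(s)=1/(1+sa_i)$, $U=\diag(u)$ and $w(s)=e^{-sa_0}\prod_{i=1}^nu_i(s)$. Multiplying the density of $g$ by $\exp[-s(a_0+\sum_i a_i|g_i|^2)]$ gives $w(s)$ times the real Gaussian density with covariance $U/2$. Using $x^{-1}=\int_0^\infty e^{-sx}ds$ and $x^{-2}=\int_0^\infty se^{-sx}ds$, we obtain
\[
V=\frac12\int_0^\infty wU\,ds,\qquad
\E(v^TXv)^2=\int_0^\infty sw\Big[\frac14(\tr XU)^2+\frac12\tr(XUXU)\Big]ds .
\]
We drop the term $(\tr XU)^2$ and compare the coefficients of the squared entries of $X$. It then suffices to prove that, for all $i$ and $j$,
\begin{equation}\label{eq:pair}
\int_0^\infty wu_i\,ds\int_0^\infty wu_j\,ds\le2\int_0^\infty swu_iu_j\,ds .
\end{equation}
Let $J_i(s)=\int_0^swu_i$. Since $w\le u_i$, we have $J_i(s)\le\int_0^su_i^2=su_i(s)$, strictly for $s>0$ if $a_0>0$. The left side of (\ref{eq:pair}) equals $\int_0^\infty w(u_iJ_j+u_jJ_i)\,ds$, and the claim follows.
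\end{IEEEproof}

Now let $h$ be a fading vector as in Section II. For $\gamma\in[0,\infty)^n$ define
\begin{equation}\label{eq:T}
t_i=\frac{|h_i|^2}{1+\sum_j\gamma_j|h_j|^2},\qquad
T_i(\gamma)=\E t_i,\qquad
\sigma_i(\gamma)=\frac{T_i}{2-\gamma_iT_i}.
\end{equation}
Since $T_i>0$ and $\gamma_iT_i<1$, each $\sigma_i$ is positive and continuous in $\gamma$.

Given $\|h\|=\varrho>0$, the vector $h$ is distributed as $\varrho g/\|g\|$. Hence $t_i=|v_i|^2$, with $v$ as in Lemma~\ref{le:moment} for $a_0=0$ and $a_i=\gamma_i+\varrho^{-2}$. Apply the lemma with $X=\diag(\epsilon)$, and then Jensen's inequality in $\varrho$. This gives
\begin{equation}\label{eq:diag}
\E\Big(\sum_i\epsilon_it_i\Big)^2\ge\frac12\sum_i\epsilon_i^2T_i^2\qquad\text{for all }\epsilon\in\R^n .
\end{equation}

\subsection{Replacing one user by a deterministic interferer}

Fix $\gamma^*\in[0,\infty)^n$, and put $\Gamma^*=\diag(\gamma^*)$ and $\Sigma=\diag(\sigma(\gamma^*))$. On the cone of real positive semidefinite $2n\times2n$ matrices, define
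\begin{equation}\label{eq:phi}
\varphi(\Gamma)=\E\log(1+h^T\Gamma h)-\log\det(I+\Sigma\Gamma).
\end{equation}
Its gradient is
\begin{equation}\label{eq:grad}
\nabla\varphi(\Gamma)=\E\frac{hh^T}{1+h^T\Gamma h}-(\Sigma^{-1}+\Gamma)^{-1},
\end{equation}
and its second derivatives are continuous and bounded on the cone. The law of $h$ is unchanged when the phases of its coordinates are rotated separately. Therefore both terms of (\ref{eq:grad}) equal $\frac12\diag(T(\gamma^*))$ at $\Gamma^*$, and $\nabla\varphi(\Gamma^*)=0$.

Although $\varphi$ is a difference of two concave functions, this stationary point is a global maximum.

\begin{lemma}\label{le:key}
For every real positive semidefinite $\Gamma$,
\begin{equation}\label{eq:key}
0\le\varphi(\Gamma^*)-\varphi(\Gamma)\le\kappa\|\Gamma-\Gamma^*\|^2,
\end{equation}
where $\kappa$ does not depend on $\Gamma$. In Rayleigh fading, every bounded set of such $\Gamma$ also admits a constant $\kappa'>0$ with $\varphi(\Gamma^*)-\varphi(\Gamma)\ge\kappa'\|\Gamma-\Gamma^*\|^2$.
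\end{lemma}

\begin{IEEEproof}
The right inequality in (\ref{eq:key}) is Taylor's theorem. For the left one, we move $\Gamma$ to $\Gamma^*$ in three steps, none of which decreases $\varphi$. Write $\theta_i=1/\sigma_i(\gamma^*)$.

\emph{Step 1: reduction to real diagonal matrices.} The direction of $h$ is uniform on the sphere of $\R^{2n}$. So the first term of (\ref{eq:phi}) is constant on the compact orbit $\{O\Gamma O^T: O\text{ orthogonal}\}$. Replace $\Gamma$ by a minimizer of $\det(\Sigma^{-1}+\Gamma)$ on this orbit. Differentiating along the orbit shows that the commutator of $\Gamma$ and $(\Sigma^{-1}+\Gamma)^{-1}$ is orthogonal to every antisymmetric matrix. It is itself antisymmetric, so it vanishes. Hence $\Gamma$ commutes with $\Sigma$. Rotations inside the eigenspaces of $\Sigma$ leave $\varphi$ unchanged, and we use them to make $\Gamma$ diagonal.

\emph{Step 2: equalizing the in-phase and quadrature entries.} Suppose that the two diagonal entries belonging to $h_i$ are $a>b$. Condition on everything except the phase of $h_i$. Then, for a uniform angle $\omega$,
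\[
1+h^T\Gamma h=A\cos^2\omega+B\sin^2\omega,\qquad A=D+a|h_i|^2,\quad B=D+b|h_i|^2,
\]
where $D\ge1$ collects the remaining terms. The average over $\omega$ of $\cos^2\omega/(A\cos^2\omega+B\sin^2\omega)$ is $1/(A+\sqrt{AB})$, and symmetrically for $\sin^2\omega$. With $c=(D+\sqrt{AB})/|h_i|^2\in(0,\infty]$, it follows that
\[
\frac{\partial\varphi}{\partial a}=\E\frac1{a+c}-\frac1{a+\theta_i},\qquad
\frac{\partial\varphi}{\partial b}=\E\frac1{b+c}-\frac1{b+\theta_i}.
\]
The same random variable $c$ occurs in both expressions. For each fixed $c$, the function
\[
x\mapsto(x+\theta_i)^2\Big[\frac1{x+c}-\frac1{x+\theta_i}\Big]=\theta_i-c+\frac{(\theta_i-c)^2}{x+c}
\]
is nonincreasing on $[0,\infty)$; for $c=\infty$ it is $-(x+\theta_i)$. Therefore
\[
(a+\theta_i)^2\frac{\partial\varphi}{\partial a}\le(b+\theta_i)^2\frac{\partial\varphi}{\partial b}.
\]
In the variables $y_a=1/(a+\theta_i)<y_b=1/(b+\theta_i)$, this reads $\partial\varphi/\partial y_a\ge\partial\varphi/\partial y_b$. So $\varphi$ does not decrease when $y_a$ and $y_b$ move toward each other at equal speed until they meet. After doing this for each $i$, we have $\Gamma=\diag(\gamma)$ for some $\gamma\in[0,\infty)^n$.

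\emph{Step 3: concavity.} Use the variables $y_i=1/(\gamma_i+\theta_i)$, which range over the convex set $\prod_i(0,1/\theta_i]$. Up to a constant,
\[
\varphi=\E\log\Big(1+\sum_i\gamma_i|h_i|^2\Big)+2\sum_i\log y_i .
\]
Along a straight line in $y$, let $\epsilon_i$ be the derivative of $\gamma_i$. The second derivative of $\gamma_i$ is then $2\epsilon_i^2y_i$, and that of $\log y_i$ is $-\epsilon_i^2y_i^2$. By (\ref{eq:diag}),
\[
\varphi''=-\E\Big(\sum_i\epsilon_it_i\Big)^2+\sum_i\epsilon_i^2(2T_iy_i-2y_i^2)
\le-\frac12\sum_i\epsilon_i^2(T_i-2y_i)^2\le0 .
\]
Thus $\varphi$ is concave in $y$. Its gradient vanishes at $\gamma^*$, which proves (\ref{eq:key}).

\emph{Rayleigh fading.} Apply Lemma~\ref{le:moment} with $a_0=1$ and $a_i=\gamma_i^*$. Then $V=(\Sigma^{-1}+\Gamma^*)^{-1}$, and the second derivative of $\varphi$ at $\Gamma^*$ in a direction $X\ne0$ is $-\E(v^TXv)^2+\tr(VXVX)<0$. The quadratic lower bound therefore holds near $\Gamma^*$, and $\Gamma^*$ is an isolated maximizer.

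Any maximizer already minimizes the determinant on its orbit. The rotations of Step 1, the motions of Step 2 and a segment in $y$ then join it to $\Gamma^*$ by a continuous path of maximizers. So $\Gamma^*$ is the only maximizer, and compactness extends the lower bound to bounded sets.
\end{IEEEproof}

\subsection{The finite-size bound}

In the rest of this section the $B_k$ may be any real matrices with $2n$ columns and a common number of rows. For each user choose $\gamma_k^*\in[0,\infty)^n$, and define $\Gamma_k^*$, $\Sigma_k$ and $\varphi_k$ from the law of $h_k$ as above. Set
\begin{equation}\label{eq:delta}
R_0=I+\sum_kB_k\Sigma_kB_k^T,\qquad
\delta=\log\det R_0+\sum_k\varphi_k(\Gamma_k^*)-2\Cs .
\end{equation}

\begin{theorem}\label{th:bound}
For every $K$, all matrices $B_k$ and all choices of the $\gamma_k^*$, we have $\delta\ge0$. That is,
\[
\Cs\le\frac12\log\det R_0+\frac12\sum_k\varphi_k(\Gamma_k^*).
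\]
\end{theorem}

\begin{IEEEproof}
For $t\in[0,1]$ let $Y_1,\dots,Y_K$ be independent, with $Y_k=\Sigma_k$ with probability $1-t$ and $Y_k=h_kh_k^T$ with probability $t$. Denote the expectation by $\E_t$. For a function $F$ of the $Y_k$, the product rule gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E_tF=\sum_j\E_t\Delta_jF,\qquad
\Delta_jF=\E_hF|_{Y_j=hh^T}-F|_{Y_j=\Sigma_j},
\end{equation}
where $h$ is an independent copy of $h_j$.

Put $R=I+\sum_kB_kY_kB_k^T$ and $\Gamma_j=B_j^T(R-B_jY_jB_j^T)^{-1}B_j$. At $t=1$ this agrees with (\ref{eq:sinr}). By the determinant lemma, $\Delta_j\log\det R=\varphi_j(\Gamma_j)$. Integrating (\ref{eq:deriv}) yields
\begin{equation}\label{eq:sumrule}
\delta=\int_0^1\sum_j\E_t\big[\varphi_j(\Gamma_j^*)-\varphi_j(\Gamma_j)\big]\,dt .
\end{equation}
The integrand is nonnegative by Lemma~\ref{le:key}.
\end{IEEEproof}

\subsection{The size of the gap}

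Let $B=[B_1,\dots,B_K]$ and $G^0_{ik}=B_i^TR_0^{-1}B_k$. The gap $\delta$ is controlled by the deterministic quantity
\begin{equation}\label{eq:Phi0}
\Phi^0=\sum_k\big\|G^0_{kk}-\Gamma_k^*(I+\Sigma_k\Gamma_k^*)^{-1}\big\|^2+\sum_{i\ne k}\|G^0_{ik}\|^4 .
\end{equation}

\begin{theorem}\label{th:gap}
Assume that $\|B\|_{\rm op}^2\le b$ and that the pairs (law of $h_k$, $\gamma_k^*$) belong to a fixed finite list. There is a constant $\kappa$, depending only on $b$ and on the list, such that
\[
\delta\le\kappa\Phi^0\qquad\text{and}\qquad
\sum_k\E\big(\SINR_k-h_k^T\Gamma_k^*h_k\big)^2\le\kappa\Phi^0 .
\]
In Rayleigh fading, also $\delta\ge\Phi^0/\kappa$.
\end{theorem}

\begin{IEEEproof}
We follow a random version of $\Phi^0$ along the interpolation, and show that its mean changes by at most a constant factor. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $b$ and on the list. The same is true of the positive constants $\kappa_1,\kappa_2,\dots$.

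\emph{Step 1: notation.} Let $G=B^TR^{-1}B$, with blocks $G_{ik}$, and let $G^{(j)}$ be the same matrix computed with $Y_j=0$. Both are positive semidefinite with operator norm at most $b$, and $G^{(j)}_{jj}=\Gamma_j$. Define
\[
D_k=G_{kk}-\Gamma_k^*(I+Y_k\Gamma_k^*)^{-1},\qquad
\Phi_1=\sum_k\|D_k\|^2,\qquad \Phi_2=\sum_{i\ne k}\|G_{ik}\|^4 .
\]
Let $f_1(t)=\E_t\Phi_1$ and $f_2(t)=\E_t\Phi_2$, so that $f_1(0)+f_2(0)=\Phi^0$.

Put $P_j=I+Y_j\Gamma_j$ and $W_j(Y)=Y(I+\Gamma_jY)^{-1}$. For $Y\succeq0$ the latter is symmetric, with $0\preceq W_j(Y)\preceq Y$. The matrix inversion lemma gives
\begin{equation}\label{eq:wood}
\begin{gathered}
G_{ik}=G^{(j)}_{ik}-G^{(j)}_{ij}W_j(Y_j)G^{(j)}_{jk},\qquad
G_{ij}=G^{(j)}_{ij}P_j^{-1},\\
D_j=P_j^{-T}(\Gamma_j-\Gamma_j^*)(I+Y_j\Gamma_j^*)^{-1}.
\end{gathered}
\end{equation}
Since $P_j^{-1}=I-W_j(Y_j)\Gamma_j$, both $P_j$ and $P_j^{-1}$ have norm $O(1+\|Y_j\|)$. The same holds for $I+Y_j\Gamma_j^*$ and its inverse.

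The quantities
\[
e_j=\|\Gamma_j-\Gamma_j^*\|,\qquad q_j=\sum_{i\ne j}\|G^{(j)}_{ij}\|^4
\]
do not depend on $Y_j$, and they are $O(1)$. By (\ref{eq:wood}),
\begin{equation}\label{eq:own}
\|D_j\|^2\lesssim(1+\|Y_j\|)^4e_j^2,\qquad
\sum_{i\ne j}\|G_{ij}\|^4\lesssim(1+\|Y_j\|)^4q_j .
\end{equation}
Choose a constant $y$ with $\|\Sigma_j\|\le y$ and $\Pr(\|h_j\|^2\le y)\ge\frac12$ for all $j$. Let $\chi_j$ be the indicator of the event $\|Y_j\|\le y$ divided by its probability. Then $0\le\chi_j\le2$ and $\E_t\chi_j=1$. On this event, (\ref{eq:wood}) also gives $e_j\lesssim\|D_j\|$ and $q_j\lesssim\sum_{i\ne j}\|G_{ij}\|^4$. By independence and the moment assumption,
\begin{equation}\label{eq:equiv}
f_1\asymp\sum_j\E_te_j^2,\qquad f_2\asymp\sum_j\E_tq_j .
\end{equation}

\emph{Step 2: the effect of one replacement.} Since $\Delta_jF$ does not depend on $Y_j$, we may replace it by $\chi_j\Delta_jF$ in (\ref{eq:deriv}). By (\ref{eq:wood}), changing the current value $Y_j$ to $Y$ adds $-G_{ij}H_j(Y)G_{jk}$ to $G_{ik}$, where
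\[
H_j(Y)=P_j\big[W_j(Y)-W_j(Y_j)\big]P_j^T .
\]
When $\chi_j\ne0$ we have $\|H_j(Y)\|\lesssim1+\|Y\|$. By (\ref{eq:grad}),
\[
U_j:=\chi_j\big[\E_hH_j(hh^T)-H_j(\Sigma_j)\big]=\chi_jP_j\nabla\varphi_j(\Gamma_j)P_j^T .
\]
The gradient is Lipschitz and vanishes at $\Gamma_j^*$, so $\|U_j\|\lesssim\chi_je_j\lesssim\|D_j\|$.

Let $U$ be block diagonal with blocks $U_j$, and let $G^o$ be $G$ with its diagonal blocks set to zero. The matrix $\Xi=G^oUG^o$ has blocks $\Xi_{ik}=\sum_{j\ne i,k}G_{ij}U_jG_{jk}$. Since $\|G^o\|_{\rm op}\le b$,
\begin{equation}\label{eq:Xi}
\|\Xi\|^2\lesssim\Phi_1 .
\end{equation}

\emph{Step 3: the derivative of $f_1$.} We expand $\sum_{j,k}\chi_j\Delta_j\|D_k\|^2$. By (\ref{eq:own}), the terms with $k=j$ sum to $O(\sum_je_j^2)$. For $k\ne j$, the parts linear in $H_j$ sum to $-2\sum_k\langle D_k,\Xi_{kk}\rangle$, which is $O(\Phi_1)$ by (\ref{eq:Xi}). The quadratic parts sum to
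\begin{equation}\label{eq:quad}
\sum_j\chi_j\sum_{k\ne j}\Big[\E_h\|G_{kj}H_j(hh^T)G_{jk}\|^2-\|G_{kj}H_j(\Sigma_j)G_{jk}\|^2\Big],
\end{equation}
which is $O(\Phi_2)$. With (\ref{eq:equiv}) we get $|f_1'|\lesssim f_1+f_2$.

\emph{Step 4: the derivative of $f_2$.} We expand $\sum_j\sum_{i\ne k}\chi_j\Delta_j\|G_{ik}\|^4$. By (\ref{eq:own}), the terms with $j\in\{i,k\}$ sum to $O(\sum_jq_j)$. For the other terms we use
\[
\|X+X'\|^4=\|X\|^4+4\|X\|^2\langle X,X'\rangle+O\big(\|X\|^2\|X'\|^2+\|X'\|^4\big).
\]
The linear parts sum to $-4\sum_{i\ne k}\|G_{ik}\|^2\langle G_{ik},\Xi_{ik}\rangle$. By the Cauchy--Schwarz inequality and (\ref{eq:Xi}), this is $O(\sqrt{\Phi_1\Phi_2})$.

Let $\mu$ be the symmetric $K\times K$ matrix with entries $\mu_{ik}=\|G^o_{ik}\|^2$. Its row sums are at most $2nb^2$, so $\|\mu\|_{\rm op}\le2nb^2$. The remainders sum to at most a constant times
\[
\sum_{i,j,k}\big(\mu_{ik}\mu_{ij}\mu_{jk}+\mu_{ij}^2\mu_{jk}^2\big)
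=\tr\mu^3+\sum_j\Big(\sum_i\mu_{ij}^2\Big)^2\lesssim\tr\mu^2=\Phi_2 .
\]
Hence $|f_2'|\lesssim f_1+f_2$. Gronwall's inequality, applied in both directions, now gives
\begin{equation}\label{eq:gron}
f_1(t)+f_2(t)\asymp\Phi^0\qquad(0\le t\le1).
\end{equation}
The bound $\delta\lesssim\Phi^0$ follows from (\ref{eq:sumrule}), (\ref{eq:key}), (\ref{eq:equiv}) and (\ref{eq:gron}). The SINR bound follows from the last two at $t=1$, because $h_k$ is independent of $\Gamma_k$.

\emph{Step 5: the lower bound in Rayleigh fading.} Fix $k\ne j$, suppose $\chi_j\neq0$, and put $X=G^{(j)}_{kj}$. Splitting the second moment into variance and squared mean, the bracket in (\ref{eq:quad}) equals
\[
\E_h\big\|X\big[W_j(hh^T)-\E_hW_j(hh^T)\big]X^T\big\|^2+O(e_j\|X\|^4).
\]
Here we used $\E_hW_j(hh^T)-W_j(\Sigma_j)=\nabla\varphi_j(\Gamma_j)=O(e_j)$.

For $X\ne0$, the matrix $Xhh^TX^T/(1+h^T\Gamma_jh)$ is a nonconstant continuous function of $h$, so its variance is positive. The variance is continuous on the compact set $\|X\|=1$, $0\preceq\Gamma_j\preceq bI$, and homogeneous of degree four in $X$. It is thus at least $\kappa_1\|X\|^4$. Since $q_j=O(1)$, the sum (\ref{eq:quad}) is at least
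\[
\sum_j\chi_j(\kappa_1-\kappa_2e_j)q_j\ge\sum_j\chi_j\Big(\frac{\kappa_1}2q_j-\kappa_3e_j^2\Big).
\]
Returning to Step 3 and using (\ref{eq:equiv}) and (\ref{eq:gron}), we obtain $f_1'\ge\kappa_4\Phi^0-\kappa_5f_1$. Hence $f_1(t)\gtrsim t\Phi^0$. By (\ref{eq:sumrule}) and the last statement of Lemma~\ref{le:key}, $\delta\gtrsim\int_0^1f_1\,dt\gtrsim\Phi^0$.
\end{IEEEproof}

\section{Spreading code optimization}

We return to the model (\ref{eq:model}). The users are divided into finitely many classes. Class $c$ has $K_c=\alpha_cN$ users, who share a profile $\lambda_{c,0},\dots,\lambda_{c,L-1}$ and a fading law. The loads $\alpha_c>0$, the profiles, the fading laws, $M$ and $L$ are fixed. The processing gain ranges over the integers $N\ge L$ for which all the $K_c$ are integers. We assume that
\[
\alpha=K/N=\sum_c\alpha_c\ge1 .
\]

\subsection{Large-system equations and oversized users}

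The unknowns are numbers $\gamma_{c,\ell}\ge0$. Let $\gamma_c\in[0,\infty)^n$ have the entry $\gamma_{c,\ell}$ at path $\ell$ of each antenna, and write $\Gamma_c^*=\diag(\gamma_c)$. By symmetry, the quantities in (\ref{eq:T}) do not depend on the antenna. Denote them by $T_{c,\ell}$ and $\sigma_{c,\ell}$, and set
\[
p_{c,\ell}=\tfrac12\gamma_{c,\ell}T_{c,\ell}\in[0,\tfrac12),\qquad
\tau_c=\sum_\ell\lambda_{c,\ell}\sigma_{c,\ell}>0 .
\]
Note that $1+\sigma_{c,\ell}\gamma_{c,\ell}=1/(1-p_{c,\ell})$. The number $\tau_c$ is the effective interference power of a user of class $c$.

Define a level $\nu$ and bandwidth shares $\beta_c$ by
\begin{equation}\label{eq:level}
\beta_c=\alpha_c\min\{1,\tau_c/\nu\},\qquad\sum_c\beta_c=1 .
\end{equation}
For $\alpha>1$ this determines $\nu$ uniquely, and for $\alpha=1$ we take $\nu=\min_c\tau_c$. In both cases $\nu$ is continuous in the $\tau_c$. Class $c$ is called \emph{oversized} if $\tau_c>\nu$. This is the notion of \cite{va}, applied to the effective powers. With a single class, $\nu=\alpha\tau$, and the class is not oversized.

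The large-system equations are
\begin{equation}\label{eq:fp}
\gamma_{c,\ell}(1-p_{c,\ell})=\eta_c\lambda_{c,\ell},\qquad
\eta_c=\frac1{1+\max\{\nu,\tau_c\}} .
\end{equation}
They have a solution by Brouwer's theorem, since $\gamma_{c,\ell}\mapsto\eta_c\lambda_{c,\ell}/(1-p_{c,\ell})$ is a continuous self-map of the box $\prod_{c,\ell}[0,2\lambda_{c,\ell}]$. Fix any solution and define
\begin{equation}\label{eq:Cstar}
C^*=-M\sum_c\beta_c\log\eta_c+\sum_c\alpha_c\Big[\frac12\E\log(1+h_c^T\Gamma_c^*h_c)+M\sum_\ell\log(1-p_{c,\ell})\Big],
\end{equation}
where $h_c$ has the fading law of class $c$.

\subsection{The optimal sum-capacity}

Let $\rho_{jk}(d)=s_j^HZ^ds_k$ be the periodic correlations of the codes, and put
\begin{equation}\label{eq:Psi}
\Psi(S)=\sum_k\sum_{0<d<L}|\rho_{kk}(d)|^2+\sum_{j\ne k}\sum_{|d|<L}|\rho_{jk}(d)|^4 .
\end{equation}

\begin{theorem}\label{th:main}
Let $\alpha\ge1$, and assume that either no class is oversized or $L=1$. There is a constant $\kappa$, independent of $N$, such that
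\begin{equation}\label{eq:main}
NC^*-\kappa\le\max_S\Cs(S)\le NC^* ,
\end{equation}
where the maximum is over all sets of $K$ unit-norm codes in $\C^N$.
\end{theorem}

\begin{IEEEproof}
Give each user the parameters of its class. Then $R_0=I_M\otimes(I_N+Q)$, where
\[
Q=\sum_k\sum_\ell\lambda_{k,\ell}\sigma_{k,\ell}Z^\ell s_ks_k^HZ^{-\ell}.
\]
The bracket in (\ref{eq:Cstar}) is $\frac12\varphi_c(\Gamma_c^*)$. So (\ref{eq:delta}) becomes
\begin{equation}\label{eq:loss}
NC^*-\Cs(S)=M\Big[-N\sum_c\beta_c\log\eta_c-\log{\det}_{\C}(I+Q)\Big]+\frac\delta2 .
\end{equation}

\emph{Converse.} By Theorem~\ref{th:bound}, it suffices to show that the bracket in (\ref{eq:loss}) is nonnegative. Put $\eta=1/(1+\nu)$. If no class is oversized, then $\eta_c=\eta$ for all $c$, and $\tr_\C Q=\sum_k\tau_k=N\nu$ by (\ref{eq:level}). The claim is then the inequality of arithmetic and geometric means.

Now let $L=1$. Number the oversized users $1,\dots,K_o$ in order of decreasing $\tau_k$. By (\ref{eq:level}), $K_o\le N$ and $\sum_{k>K_o}\tau_k=(N-K_o)\nu$. Choose an orthonormal basis such that, for each $k\le K_o$, the span of its first $k$ vectors contains $s_k$. Let $\Lambda$ be diagonal in this basis, with the nondecreasing entries $\eta_1,\dots,\eta_{K_o},\eta,\dots,\eta$. Then $s_k^H\Lambda s_k\le\eta_k$ for every user, and so
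\[
\tr_\C\Lambda(I+Q)\le\sum_{k\le K_o}\eta_k(1+\tau_k)+(N-K_o)\eta(1+\nu)=N .
\]
The eigenvalues of $\Lambda(I+Q)$ are positive, so its determinant is at most one. Since $\log\det_\C\Lambda=N\sum_c\beta_c\log\eta_c$, the claim follows.

\emph{Construction.} As $\Cs\ge0$, we may assume that $N$ is large. Choose integers $N_c$ with sum $N$ and $|N_c-\beta_cN|<1$. Then $1\le N_c\le K_c$. Partition the $N$ discrete frequencies uniformly at random into sets $\mathcal F_c$ of sizes $N_c$. For each class, draw a uniformly random injection $\xi_c:\mathcal F_c\to\{1,\dots,K_c\}$. Give the $k$-th user of class $c$ the code whose unitary discrete Fourier transform is
\begin{equation}\label{eq:codes}
\hat s_k(i)=\begin{cases}N_c^{-1/2}\exp\big(2\pi\sqrt{-1}\,k\,\xi_c(i)/K_c\big),&i\in\mathcal F_c,\\0,&\text{otherwise.}\end{cases}
\end{equation}

Let $\Pi_c$ be the projector onto the frequencies in $\mathcal F_c$; it commutes with $Z$. Because $\xi_c$ is injective, the codes of class $c$ satisfy $\sum_ks_ks_k^H=(K_c/N_c)\Pi_c$. Hence $\|B\|_{\rm op}=O(1)$ and
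\[
I+Q=\sum_c\Big(1+\frac{K_c\tau_c}{N_c}\Big)\Pi_c=\sum_c\big(\eta_c^{-1}+O(1/N)\big)\Pi_c .
\]
So the bracket in (\ref{eq:loss}) is $O(1)$.

It remains to bound $\delta$. For users in different classes, $G^0_{jk}=0$ and $\rho_{jk}(d)=0$. For users $j,k$ in class $c$, the block $G^0_{jk}$ consists of $M$ diagonal copies of the complex matrix with entries
\begin{equation}\label{eq:entries}
\big(\eta_c+O(1/N)\big)\sqrt{\lambda_{c,\ell}\lambda_{c,\ell'}}\;\rho_{jk}(\ell'-\ell).
\end{equation}
By (\ref{eq:fp}), the matrix $\Gamma_c^*(I+\Sigma_c\Gamma_c^*)^{-1}$ is diagonal with entries $\eta_c\lambda_{c,\ell}$. Therefore $\Phi^0=O(\Psi(S)+1/N)$.

For $0<d<L$, the sidelobe $\rho_{kk}(d)$ has mean zero over the random partition. For $j\ne k$ in the same class, $\rho_{jk}(d)$ has mean zero over $\xi_c$, given the partition. In each case the correlation is a function of a uniform permutation of $O(N)$ objects, and it changes by at most $4/N_c$ under a transposition.

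We now use Maurey's concentration inequality \cite{maurey} in the following form. If a function of a uniform permutation of $m$ objects changes by at most $\varepsilon$ under each transposition, then it has sub-Gaussian tails on the scale $\varepsilon\sqrt m$. In particular, its fourth central moment is $O(m^2\varepsilon^4)$. Thus every correlation $\rho$ in (\ref{eq:Psi}) has $\E|\rho|^4=O(N^{-2})$ and $\E|\rho|^2=O(N^{-1})$, and $\E\Psi(S)=O(1)$.

By Markov's inequality, the codes (\ref{eq:codes}) have $\Psi(S)=O(1)$ with probability at least one half. For these codes, Theorem~\ref{th:gap} gives $\delta=O(1)$.
\end{IEEEproof}

\subsection{The loss of WBE sets and the SINRs at the best equilibrium}

A code set is WBE if $SS^H=\alpha I_N$. In the classical flat channel without fading, all such sets are optimal for equal powers \cite{rupf}. The next result ranks them under fading. With a single class, we drop the index $c$.

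\begin{theorem}\label{th:wbe}
Consider a single class of users in Rayleigh fading, with $\alpha\ge1$. There is a constant $\kappa$, independent of $N$ and $S$, for which the following hold.
\begin{itemize}
\item[(a)] Every WBE set satisfies $\Psi(S)/\kappa\le NC^*-\Cs(S)\le\kappa\Psi(S)$.
\item[(b)] Every maximizer of $\Cs$ satisfies $\sum_k\E(\SINR_k-h_k^T\Gamma^*h_k)^2\le\kappa$.
\item[(c)] If $\alpha>1$, then $\max_S\Cs(S)\le NC^*-1/\kappa$ for all sufficiently large $N$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) For a WBE set, $Q=\nu I$ and $\|B\|_{\rm op}^2=\alpha\sum_\ell\lambda_\ell$. The bracket in (\ref{eq:loss}) vanishes. Also (\ref{eq:entries}) holds without the error term, so $\Phi^0\asymp\Psi(S)$. The claim follows from Theorem~\ref{th:gap}.

(b) Let $x_1,\dots,x_N$ be the eigenvalues of $\eta(I+Q)$. Their sum is $N$, so the bracket in (\ref{eq:loss}) equals $\sum_i(x_i-1-\log x_i)$. At a maximizer, Theorem~\ref{th:main} shows that this sum and $\delta$ are both $O(1)$. Hence the $x_i$ are bounded, and so is $\|B\|_{\rm op}^2\le\|Q\|_{\rm op}/\min_\ell\sigma_\ell$. Theorem~\ref{th:gap} now gives $\Phi^0\lesssim\delta=O(1)$, and then the SINR bound.

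(c) At a maximizer, let $X=S^H(I+Q)^{-1}S$. Each $\lambda_0X_{jk}$ is an entry of the complex matrix $G^0_{jk}$. From $\Phi^0=O(1)$ we get $\sum_k(X_{kk}-\eta)^2=O(1)$. Since $X$ has rank at most $N$,
\[
\sum_{j\ne k}|X_{jk}|^2\ge\frac{(\tr_\C X)^2}N-\sum_kX_{kk}^2=K\eta^2(\alpha-1)-O(\sqrt N).
\]
By the Cauchy--Schwarz inequality, $\sum_{j\ne k}|X_{jk}|^4$ is bounded away from zero for large $N$. So is $\Phi^0$, and therefore so is $\delta$.
\end{IEEEproof}

By part (a), a sequence of WBE sets attains the optimal sum-capacity per chip if and only if $\Psi(S)=o(N)$. For example, assigning each vector of an orthonormal basis to $\alpha\ge2$ users gives a WBE set with $\Psi(S)\ge K$. It loses a fixed amount per chip at any fixed signal-to-noise ratio.

\section{Examples and numerical results}

\subsection{The value of knowing the carrier phases}

Take one class with $M=L=1$, $|h_k|=1$ and signal-to-noise ratio $\lambda$. This is the equal-power channel of \cite{bpz}, with the phases hidden from the transmitters. Here $\sigma=1/(2+\gamma)$ and $p=\gamma/(2+2\gamma)$. Equations (\ref{eq:fp}) and (\ref{eq:Cstar}) reduce to
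\[
\gamma^2+\big(2+(\alpha-2)\lambda\big)\gamma=2\lambda,\qquad
C^*=\log\Big(1+\frac{\alpha\lambda}{2+\gamma}\Big)+\alpha\log\frac{2+\gamma}{2\sqrt{1+\gamma}} .
\]
With known phases, the optimum per chip is $\frac\alpha2\log(1+\lambda)$ for $\alpha\le2$ and $\log(1+\alpha\lambda/2)$ for $\alpha\ge2$ \cite{bpz,rupf}. Table~\ref{tab} evaluates these formulas.

At the load $K=2N$ we get $C^*=2\log\frac{1+\sqrt{1+2\lambda}}2$. The difference $\log(1+\lambda)-C^*$ tends to $\log2$ as $\lambda\to\infty$. At this load, tracking the phases is therefore worth exactly one bit per chip over the best fixed codes, in the limit of large $N$ and then large $\lambda$.

\begin{table}[ht]
\centering
\caption{Optimal large-system sum-capacity in nats per chip, $\lambda=10$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Load $\alpha$ & 1 & 1.5 & 2 & 3 & 4\\
\midrule
Phases unknown to the transmitters & 1.20 & 1.68 & 2.05 & 2.56 & 2.90\\
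Phases known to the transmitters & 1.20 & 1.80 & 2.40 & 2.77 & 3.04\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The bound fails for proper symbols}

With proper complex symbols of power two, the sum-capacity is $\E\log\det_\C(I+\sum_kB_kh_kh_k^HB_k^H)$. The stationarity condition corresponding to (\ref{eq:grad}) then gives $p=\gamma T$ and $\sigma=T/(1-p)$. The counterpart of $C^*$ is obtained by using these values in (\ref{eq:fp}) and (\ref{eq:Cstar}), and dropping the factor $\frac12$ in the latter.

This counterpart is not an upper bound. Take one class in Rayleigh fading with $L=1$ and $M=\alpha=2$. The equations give
\[
\eta=1-2p=\E\frac1{1+\gamma\|h\|^2},\qquad \frac\gamma\eta=\frac\lambda{1-p}.
\]
As $\lambda\to\infty$, it follows that $\gamma\to\infty$ and $p\to\frac12$. The formula then equals
\[
2\log\lambda+2\E\log\|h\|^2-2\log2+o(1).
\]
Now assign each vector of an orthonormal basis to two users. The squared sine of the angle between their fading vectors is uniform on $[0,1]$, so its logarithm has mean $-1$. The sum-capacity per chip is therefore at least
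\[
2\log\lambda+2\E\log\|h\|^2-1 .
\]
In the limit this exceeds the formula by $2\log2-1\approx0.39$ nats per chip, for every $N$. So Lemma~\ref{le:key} and Theorems~\ref{th:bound} and~\ref{th:main} do not carry over to proper symbols.

\section{Conclusions}

This paper has studied spreading code design for WL reception when the transmitters do not know the fading. For real symbols and unitarily invariant fading, a large-system formula bounds the ergodic sum-capacity of every finite system. At loads of at least one, with finitely many classes of users and either no oversized class or flat fading, randomized harmonic codes reach the bound to within a constant for the entire cell. For identical users in Rayleigh fading, the correlation measure (\ref{eq:Psi}) decides which WBE sets are asymptotically optimal.

In multipath channels with $K<N$ or with oversized classes, Theorem~\ref{th:bound} remains valid, but we have not determined the optimum. We have also not determined the best codes for proper symbols with several paths or antennas, nor whether selfish code updates reach the best equilibrium.

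\end{document}
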